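\documentclass[aps,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\om}{\omega}
\newcommand{\ep}{\varepsilon}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\te}{\tau_{\mathrm{eff}}}
\newcommand{\vs}{v_{\mathrm{sp}}}

\begin{document}

\title{Exact fluctuation-response and response-response relations for refractory integrate-and-fire neurons driven by a class of colored Gaussian noises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fluctuation-response relations (FRRs) predict the response of an integrate-and-fire neuron from its spontaneous activity. With an absolute refractory period, an exact FRR has been available only for the firing rate and white noise. We prove an exact FRR for the membrane voltage, the spike train, and every other square-integrable stationary observable of the voltage trace. The model has a refractory period, a spike shape, adaptation, and a nonlinear drift that confines the voltage from below. The noise is Gaussian, with a spectrum that is locally bounded away from zero and approaches an even power law at high frequencies. This includes all bounded positive rational spectra, and white noise plus any finite-variance Gaussian noise with a spectral density. The noise hidden by the refractory periods is replaced by an explicit interpolation computed from the trace, which also yields the response to stimuli of any amplitude. We further prove a response-response relation, in which noise color enters through the second-order susceptibility of the rate. For white and Ornstein-Uhlenbeck noise we obtain the FRR and the optimal signal-to-noise bound in closed form. For the leaky model with white noise and no adaptation we obtain the voltage power spectrum explicitly.
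\end{abstract}

\maketitle

\section{Introduction}

The noise that makes a neuron fire without a stimulus also shapes its response when a stimulus is present. Stochastic integrate-and-fire (IF) models describe both effects. Their spectra and susceptibilities can be calculated in a few cases, notably for the leaky IF (LIF) model with white Gaussian noise \cite{Bru01,LinSG01,LinSG02}. Adaptation and temporally correlated (colored) noise usually prevent such calculations, which makes exact relations among these statistics valuable.

Lindner \cite{Lin22} obtained such a fluctuation-response relation (FRR) for the firing rate. He expressed the noise through voltage and spike train and applied the Furutsu-Novikov theorem \cite{Fur63,Nov65}. An analogue for shot noise is given in Ref.~\cite{Stu24}. Klett and Lindner \cite{KL25} added FRRs for the voltage, response-response relations (RRRs) between voltage and rate, and formulas for the voltage spectrum. Their results assume a vanishing refractory period, except for one RRR for the white-noise LIF model. They pose the voltage FRR with refractory period, and the RRR with a spike shape, as an open problem. The closest other work is that of Puttkammer and Lindner \cite{Put24}, who treat the firing rate of a refractory neuron exactly for white noise and approximately for colored noise.

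The obstacle is that the voltage does not record the noise during a refractory period. Colored noise in these gaps is correlated with the rest of the trajectory, and the positions of the gaps depend on the noise. Recent general response theories for Markov systems \cite{Dec25,Kwo26,Vu26} and methods for colored noise \cite{Sza17,Goe26} are formulated in terms of the full Markov state. Here that state includes the unrecorded noise.

In this work we remove this obstacle for the neuron model and the Gaussian noise class of Sec.~\ref{sec:model}. Theorem~\ref{thm:frr} constructs the conditional mean of the noise from the voltage trace. It gives an exact FRR for every observable of the trace, and also the full nonlinear response. Theorem~\ref{thm:rrr} is the corresponding RRR. For noise whose inverse spectrum is a polynomial, Theorem~\ref{thm:spec} gives the optimal signal-to-noise bound and, for the non-adapting LIF model, a formula for the voltage spectrum. The white-noise case already answers the question of Ref.~\cite{KL25}. The main new result is the treatment of colored noise.

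Several ideas are borrowed. The balance equation for the voltage follows Refs.~\cite{Lin22,Put24}. It is known in statistics that the score of incomplete data is a conditional mean of the complete score \cite{Lou82}, and that gaps selected by the observed data can be treated as fixed \cite{Rub76}. The connection between Gaussian interpolation and splines is also classical \cite{Kim70}. We prove the versions needed here, for infinitely many noise-dependent gaps in continuous time.

Section~\ref{sec:model} defines the model and provides two lemmas. Section~\ref{sec:white} treats the LIF model with white noise, and Sec.~\ref{sec:general} the general model. Section~\ref{sec:summary} collects the results and their limitations. The appendix proves that a stationary state exists.

\section{Models and measures}\label{sec:model}

\subsection{Neuron and noise}

Outside refractory periods the voltage obeys
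\begin{equation}
\dot v=f(v)-a+\eta(t)+\ep s(t),\qquad a(t)=\Delta_a\sum_{t_i\le t}e^{-(t-t_i)/\tau_a},
\label{eq:model}
\end{equation}
with $\Delta_a\ge0$ and $\tau_a>0$. A spike time $t_i$ is registered when $v$ reaches $v_T$. During the following refractory period of length $\tau>0$ we set $v(t)=\vs(t-t_i)$, where the spike shape $\vs$ is a bounded measurable function that vanishes outside $(0,\tau)$. The voltage then restarts at $v_R<v_T$. We assume that $f$ is locally Lipschitz and polynomially bounded on $(-\infty,v_T]$, and that there
\begin{equation}
f(v)\ge\mu_0-\gamma v\qquad\text{for some }\mu_0\in\mathbb R,\ \gamma>0.
\label{eq:conf}
\end{equation}
The leaky, quadratic, and exponential models with finite threshold satisfy these conditions.

The noise $\eta$ is stationary and Gaussian with mean zero and power spectrum
\begin{equation}
S(\om)=\frac{1}{p(\om)[1-m(\om)]},\qquad I:=\int\frac{\dd\om}{2\pi}\,\frac{m(\om)^2}{1-m(\om)}<\infty .
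\label{eq:noise}
\end{equation}
Here $p$ is an even, strictly positive polynomial of degree $2n\ge0$, and $m$ is a bounded even Borel function with $m(\om)<1$ for all $\om$. The choice $m=0$ gives white noise ($n=0$), Ornstein-Uhlenbeck (OU) noise ($n=1$), and harmonic noise ($n=2$). Every bounded, strictly positive rational spectrum has the form \eqref{eq:noise}, with $m=O(\om^{-2})$. So does $(1+S_1)/p$ for every even integrable $S_1\ge0$, which allows $|\om|^{-\alpha}$ behavior with $\alpha<1$ at low frequencies.

We call a random distribution \emph{regular} if its primitive has $n$ times continuously differentiable paths. The function $pS=1+m+m^2/(1-m)$ is the sum of a bounded and an integrable function. Hence the $n$th derivative of the primitive of $\eta$ has Gaussian increments of variance $O(|t-t'|)$ for $|t-t'|\le1$. By Kolmogorov's continuity criterion, $\eta$ is regular. Equation~\eqref{eq:model}, in integrated form, is therefore uniquely solvable path by path.

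The spike train is $x(t)=\sum_i\delta(t-t_i)$. We call $(v,x)$ the \emph{trace} and denote its $\sigma$-field by $\cO$. A \emph{stationary state} is a shift-invariant joint law of noise and trace for $\ep=0$ that has spikes at arbitrarily early and late times and is causal. Causal means that the conditional law of the trace before any time $t$, given the noise, depends only on the noise before $t$. The appendix shows that such a state exists and that $v$ has moments of all orders in every such state. All results hold in every stationary state. We write $\lr{\cdot}$ for its average and $r_0$ for its firing rate.

Stimuli belong to the space $\cD$ of real smooth functions of compact support. The stimulated neuron follows the spontaneous one until the stimulus begins, and its averages are written $\lr{\cdot}_\ep$.

Let $R=\bigcup_i(t_i,t_i+\tau)$ be the union of the \emph{gaps} and $A=\bigcup_i(t_i+\tau,t_{i+1})$ the union of the active intervals. Each active interval has positive length because $v_R<v_T$. Let $b$ be the indicator of $R$, and put $g=1-b$ and $F=g\,[f(v)-a]$. Then $b=B*x$, where $B$ is the indicator of $(0,\tau)$. Differentiating $gv=v-\vs*x$, we find for $\ep=0$
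\begin{equation}
g\eta=u:=\frac{\dd}{\dd t}(v-\vs*x)-F+v_Tx(t)-v_Rx(t-\tau).
\label{eq:u}
\end{equation}
For $n=0$, products of $g$ or $b$ with a regular distribution are defined by integrating by parts on each interval. With the convention $\tilde z(\om)=\int\dd t\,e^{i\om t}z(t)$, Eq.~\eqref{eq:u} reads
\begin{equation}
\tilde u=-i\om\tilde v-\tilde F+\Gamma\tilde x,\qquad
\Gamma(\om)=v_T-v_Re^{i\om\tau}+i\om\tilde v_{\mathrm{sp}}(\om).
\label{eq:balance}
\end{equation}
Thus the trace determines the noise on $A$.

\subsection{Spectra and susceptibilities}

For a stationary random distribution $z$ we write $z(\phi)=\int z\phi\,\dd t$, and we require the map $\phi\mapsto z(\phi)$ to be continuous from $\cD$ into the square-integrable random variables. Cross-spectra are defined by \cite{Ito54}
\begin{equation}
\operatorname{Cov}[z(\phi),y(\psi)]=\int\frac{\dd\om}{2\pi}\,S_{zy}\,\tilde\phi^*\tilde\psi ,
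\end{equation}
which corresponds to the usual convention $S_{zy}=\lim\lr{\tilde z\tilde y^*}/T$. In general spectra are measures. Our identities hold between measures, and hence between their densities for almost all $\om$.

An \emph{observable} is a real process of this kind that is computed from the trace by a time-invariant rule. Examples are $v$, $x$, $b$, $F$, and $u$. Its susceptibilities are defined by
\begin{equation}
\lr{z(t)}_\ep=\lr z+\ep\!\int\!\frac{\dd\om}{2\pi}\chi_z(\om)\tilde s(\om)e^{-i\om t}
+\ep^2\!\iint\!\frac{\dd\om\,\dd\om'}{(2\pi)^2}\chi^{(2)}_z(\om,\om')\tilde s(\om)\tilde s(\om')e^{-i(\om+\om')t}+O(\ep^3).
\label{eq:chi}
\end{equation}
Here $\chi_z^{(2)}$ is symmetric, and both sides are integrated against a test function of $t$.

To see that this expansion exists, let $\cH$ be the Cameron-Martin space of the noise, with scalar product
\begin{equation}
(h,h')=\int\frac{\dd\om}{2\pi}\,\frac{\tilde h^*\tilde h'}{S}.
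\end{equation}
Let $C$ be the filter with transfer function $S$, so that $(C\phi,h)=\int\phi h\,\dd t$. Both $\cD$ and $C\cD$ are dense in $\cH$. The rule $W(C\phi)=\eta(\phi)$ extends to a linear map from $\cH$ to centered Gaussian variables with $\lr{W(h)W(h')}=(h,h')$. The Cameron-Martin theorem \cite{Bog98} states that for $h\in\cH$ the law of $\eta+h$ has density $e^{W(h)-\|h\|^2/2}$ with respect to the law of $\eta$.

\begin{lemma}\label{lem:cm}
For every square-integrable function $Z$ of the trace, every $s\in\cD$, and every real $\ep$,
\begin{equation}
\lr Z_\ep=\lr{Z\,e^{\ep W(s)-\ep^2\|s\|^2/2}}.
\label{eq:cm}
\end{equation}
\end{lemma}

\begin{proof}
Choose $t_0$ such that $s=0$ before $t_0$, and let $\Xi$ be the trace before $t_0$. The whole spontaneous trace is a measurable function $\Phi(\Xi,\eta)$, and the stimulated trace is $\Phi(\Xi,\eta+\ep s)$. By causality, the conditional law $\pi(\dd\Xi|\eta)$ is unchanged when $\ep s$ is added to $\eta$. Apply the Cameron-Martin theorem to $\eta\mapsto\int\pi(\dd\Xi|\eta)\,Z(\Phi(\Xi,\eta))$.
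\end{proof}

The right side of Eq.~\eqref{eq:cm} is entire in $\ep$. Its first two derivatives at zero are $\lr{ZW(s)}$ and $\lr{Z[W(s)^2-\|s\|^2]}$. These are a bounded linear form and a Hilbert-Schmidt quadratic form on $\cH$, given by the projections of $Z$ on the first two Wiener chaoses \cite{Bog98}. Their kernels in frequency space are square integrable with weights $S(\om)$ and $S(\om)S(\om')$. For $Z=z(\phi)$, stationarity implies that the kernels depend on $\phi$ only through the factors $\tilde\phi^*(\om)$ and $\tilde\phi^*(\om+\om')$. This proves Eq.~\eqref{eq:chi}, together with the Furutsu-Novikov relations
\begin{align}
\chi_zS&=S_{z\eta},\label{eq:fn}\\
\lr{z(t)[W(h)W(h')-(h,h')]}&=2\iint\frac{\dd\om\,\dd\om'}{(2\pi)^2}\chi_z^{(2)}(\om,\om')\tilde h(\om)\tilde h'(\om')e^{-i(\om+\om')t}
\label{eq:fn2}
\end{align}
for all $h,h'\in\cH$. Equation~\eqref{eq:fn} is not yet an FRR, because it contains the noise in the gaps.

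\subsection{The noise in the gaps}

Let $P$ be the orthogonal projector of $\cH$ onto the closure of the test functions supported in $R$. It is random and is determined by the spike train. Call a random test function $k$ \emph{simple} if it is $\cO$-measurable, takes finitely many values, and is supported in $R$. For such $k$ put $W(k)=\sum_h1_{\{k=h\}}W(h)$. Let $\cK$ be the closure of the linear space of simple functions in the norm $\lr{\|k\|^2}^{1/2}$.

\begin{lemma}\label{lem:hidden}
The map $W$ extends to a linear isometry from $\cK$ into the square-integrable random variables. It commutes with time shifts and with multiplication by indicators of events in $\cO$. Moreover:

(a) Given $\cO$, the variable $W(k)$ is centered Gaussian with variance $\|k\|^2$.

(b) $Ph\in\cK$ for every $h\in\cH$.

(c) If $n=0$ and $\phi\in\cD$, then $b\phi\in\cK$ and $W(b\phi)=(bW)(\phi)$. On the right, $W$ denotes the random distribution $\phi\mapsto W(\phi)$.
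\end{lemma}

\begin{proof}
Fix $h\in\cD$ and let $E$ be the event that its support lies in $R$. Compare the spontaneous trace with the trace stimulated by $\ep h$. If either belongs to $E$, it solves both equations of motion, because the stimulus acts only while that trace is refractory. The two traces have the same past, so they then coincide. Thus $\lr{Z1_E}_\ep=\lr{Z1_E}$ for all bounded functions $Z$ of the trace. By Lemma~\ref{lem:cm},
\[
\lr{e^{\ep W(h)}|\cO}=e^{\ep^2\|h\|^2/2}\qquad\text{on }E .
\]
This proves (a) for simple $k$, and hence the isometry. Statement (a) passes to the closure by conditional characteristic functions. The two commutation properties hold for simple functions and pass to the closure by continuity.

For (b), fix a sequence in $\cD$ that contains a dense set of test functions for every bounded open interval with rational endpoints. Let $P_j$ project on the span of those among its first $j$ members that are supported in $R$. Then $P_jh$ is simple, $P_jh\to Ph$, and $\|P_jh\|\le\|h\|$. Dominated convergence gives (b).

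For (c), note that $1/S$ is bounded when $n=0$. Hence $\|h\|^2\le c\int h^2$, and the distribution $W$, whose spectrum is $1/S$, is regular. Approximate $b$ from inside the gaps by smooth functions $b_j$ with monotone ramps, placed on a grid of mesh $2^{-j}$ next to the gap ends. Then $b_j\phi$ is simple and tends to $b\phi$ in $\cK$. Integration by parts and continuity of the primitive give $W(b_j\phi)\to(bW)(\phi)$ path by path.
\end{proof}

\section{Leaky integrate-and-fire model with refractory period and white noise}\label{sec:white}

For $f(v)=\mu-v$ and $\Delta_a=0$ we have $F=\mu-\mu b-v+\vs*x$. Up to a constant in $u$, Eq.~\eqref{eq:balance} becomes
\begin{equation}
\tilde u=(1-i\om)\tilde v+\Gamma_L\tilde x,\qquad
\Gamma_L=v_T-v_Re^{i\om\tau}+\mu\tilde B-(1-i\om)\tilde v_{\mathrm{sp}},
\label{eq:lif}
\end{equation}
where $\tilde B=(e^{i\om\tau}-1)/(i\om)$. In this section the noise is white, $S=2D$.

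\subsection{Fluctuation-response relation for the membrane voltage}

Here $W(\phi)=\eta(\phi)/(2D)$, so Lemma~\ref{lem:hidden}(c) gives
\begin{equation}
\eta(\phi)=u(\phi)+2D\,W(b\phi).
\label{eq:split}
\end{equation}
The last term has conditional mean zero given $\cO$. Therefore $S_{z\eta}=S_{zu}$ for every observable $z$. Equations~\eqref{eq:fn} and \eqref{eq:lif} yield
\begin{equation}
\chi_v=\frac{\Gamma_L^*S_{vx}+(1+i\om)S_{vv}}{2D}.
\label{eq:wfrr}
\end{equation}
The choice $z=x$ is the case studied in Ref.~\cite{Put24}.

\subsection{Response-response relation for voltage and spike train}

The two terms in Eq.~\eqref{eq:split} are uncorrelated, and the second has variance $2D\,r_0\tau\int\phi^2$. Thus $S_{uu}=2D(1-r_0\tau)$ and $\chi_u=S_{uu}/(2D)=1-r_0\tau$. By Eq.~\eqref{eq:lif},
\begin{equation}
\chi_v=\frac{1-r_0\tau-\Gamma_L\chi_x}{1-i\om}.
\label{eq:wrrr}
\end{equation}
For $\vs=0$ this is the relation that Klett and Lindner derived from the Fokker-Planck equation.

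\subsection{Power spectrum of the membrane voltage}

Take the power spectrum of $(1-i\om)\tilde v=\tilde u-\Gamma_L\tilde x$ and use $S_{xu}=2D\chi_x$. This gives
\begin{equation}
S_{vv}=\frac{|\Gamma_L|^2S_{xx}+2D\,[1-r_0\tau-2\operatorname{Re}(\Gamma_L\chi_x)]}{1+\om^2}.
\label{eq:wspec}
\end{equation}
The functions $r_0$, $S_{xx}$, and $\chi_x$ are known for the refractory model \cite{Bru01,LinSG01,LinSG02}. The voltage spectrum is therefore explicit for every spike shape.

\section{General integrate-and-fire model with refractory period, adaptation, and colored noise}\label{sec:general}

\subsection{Fluctuation-response relation for the membrane voltage and other observables}

For colored noise the gaps have to be filled. Factorize $p(\om)=|\kappa(-i\om)|^2$ with a real polynomial $\kappa$ of degree $n$, and put $L=\kappa(-\partial_t)\kappa(\partial_t)$. For a regular $y$ define $Gy$ as follows.

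If $n=0$, let $Gy=gy$. If $n\ge1$, let $Gy=y$ on $A$. On each gap, let $Gy$ be the solution of $L(Gy)=0$ whose derivatives of orders $0,\dots,n-1$ agree with those of $y$ at both ends. This boundary problem has exactly one solution. Indeed, a solution $h$ with zero boundary data satisfies $\int[\kappa(\partial_t)h]^2=0$ and therefore vanishes, and the solution space of $L$ has dimension $2n$.

The boundary data are one-sided limits from $A$. Hence $Gy$ depends only on $y$ restricted to $A$, and $G\eta$ can be computed from the trace by Eq.~\eqref{eq:u}.

Let $\Pi=1-G$, and let $M$ be the filter with transfer function $m$, acting on stationary processes through their spectral representation. Starting from the trace, we iterate
\begin{equation}
\eta_0=G\eta,\qquad \eta_{j+1}=(1-\lambda)\eta_j+\lambda(\eta_0+\Pi M\eta_j),\qquad\lambda=\frac1{1-\inf m}.
\label{eq:iter}
\end{equation}
If $m\ge0$, then $\lambda=1$ and $\eta_j=\sum_{l\le j}(\Pi M)^l\eta_0$. If $m=0$, all iterates equal $\eta_0$.

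\begin{theorem}\label{thm:frr}
Consider any stationary state of the model of Sec.~\ref{sec:model} with noise \eqref{eq:noise}.

(a) The iterates \eqref{eq:iter} are well-defined observables and converge in mean square to $\hat\eta=\lr{\eta|\cO}$. They satisfy
\begin{equation}
\lr{(\hat\eta-\eta_j)^2}\le\frac{I}{\min p}\,q^{2j},\qquad q=\frac{\sup m-\inf m}{1-\inf m}.
\label{eq:rate}
\end{equation}
If $\sup m<1$, the convergence is thus geometric, with constants that do not depend on the neuron.

(b) Let $w=\hat\eta-u$ be the interpolation in the gaps. Every observable $z$, in particular $z=v$ and $z=x$, satisfies
\begin{equation}
\chi_z(\om)=\frac{\Gamma^*(\om)S_{zx}(\om)+i\om S_{zv}(\om)-S_{zF}(\om)+S_{zw}(\om)}{S(\om)} .
\label{eq:frr}
\end{equation}
The process $\hat\eta$ is the only centered observable $y$ such that $\chi_zS=S_{zy}$ for all observables $z$.

(c) For every square-integrable function $Z$ of the trace, every $s\in\cD$, and every real $\ep$,
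\begin{equation}
\lr Z_\ep=\Big\langle Z\exp\Big[\ep\,\hat\eta(C^{-1}s)-\frac{\ep^2}2\|s-Ps\|^2\Big]\Big\rangle .
\label{eq:all}
\end{equation}
\end{theorem}

Given the model parameters and $S$, the right sides of Eqs.~\eqref{eq:frr} and \eqref{eq:all} involve only the spontaneous trace. If we formally set $\tau=0$, then $w=0$, $\Gamma=v_T-v_R$, and $F=f(v)-a$. Equation~\eqref{eq:frr} then becomes the FRRs of Refs.~\cite{Lin22,KL25}.

\begin{proof}
We subtract from the noise the conditionally Gaussian part supplied by Lemma~\ref{lem:hidden}, and show that the remainder is the limit of the iteration.

\emph{(i) $\Pi$ is an orthogonal projector.} Let $\cE$ be the Hilbert space of stationary processes $y$, computed from noise and trace, for which
\[
\|y\|_p^2=\int p\,\dd\mu_y=\lr{[\kappa(\partial_t)y]^2}<\infty .
\]
Here $\mu_y$ is the spectral measure including the mean, with total mass $\lr{y^2}$. Equivalently, the paths of $y$ lie locally in the Sobolev space $H^n$, and the derivatives up to order $n$ have finite mean square. In particular, the elements of $\cE$ are regular. The filter $M$ is bounded and self-adjoint on $\cE$.

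For a stationary process $X$ that is nonnegative or integrable, stationarity and Fubini's theorem give
\begin{equation}
\lr{bX}=\Big\langle\sum_{t_i\in[0,1)}\int_{t_i}^{t_i+\tau}X\,\dd t\Big\rangle .
\label{eq:camp}
\end{equation}
Let $y\in\cE$. The process $\Pi y$ vanishes on $A$ and belongs to $H_0^n$ on each gap. Its $H^n$ norm there is at most a fixed multiple of that of $y$. By Eq.~\eqref{eq:camp}, $\Pi y\in\cE$. For $y,y'\in\cE$, integration by parts on a gap gives
\[
\int[\kappa(\partial_t)Gy]\,[\kappa(\partial_t)\Pi y']\,\dd t=\int(LGy)\,\Pi y'\,\dd t=0 .
\]
By Eq.~\eqref{eq:camp}, $Gy$ and $\Pi y'$ are orthogonal in $\cE$. Since $G+\Pi=1$, the operator $\Pi$ is an orthogonal projector.

\emph{(ii) The remainder.} Define
\[
\bar W(h)=W(h)-W(Ph),\qquad\bar\eta(\phi)=\bar W(C\phi).
\]
By Lemma~\ref{lem:hidden}, $\bar\eta$ is stationary and centered, and $\lr{\bar W(h)^2}\le4\|h\|^2$. Its spectrum is therefore at most $4S$, and $\bar\eta(\phi)=\bar W(C\phi)$ extends by continuity to all $\phi$ with $\int S|\tilde\phi|^2<\infty$. Since $\int pm^2S\,\dd\om/2\pi=I$, we also have $M\bar\eta\in\cE$.

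Given $\cO$, the difference $(\eta-\bar\eta)(\phi)$ is centered Gaussian with variance $\|PC\phi\|^2\le\|C\phi\|^2$. Each of its absolute moments is thus bounded by that of $\eta(\phi)$. The Kolmogorov argument used for $\eta$ shows that $\eta-\bar\eta$, and hence $\bar\eta$, is regular.

\emph{(iii) A fixed-point equation.} On the event that $\phi\in\cD$ is supported in $A$, we have $(C\phi,h)=\int\phi h=0$ for all test functions $h$ supported in $R$. Thus $PC\phi=0$ and $\bar\eta(\phi)=\eta(\phi)$ on this event. We apply this to the countable family of test functions from the proof of Lemma~\ref{lem:hidden}. It follows that almost surely $\bar\eta=\eta$ on $A$, so $G\bar\eta=\eta_0$.

Next let $\zeta=\bar\eta-M\bar\eta$, which is regular. Because $1/S=p(1-m)$, every $h\in\cD$ satisfies
\[
\bar W(h)=\bar\eta(C^{-1}h)=\zeta(Lh).
\]
On the event that $h$ is supported in $R$, we have $Ph=h$ and hence $\bar W(h)=0$. The same countable family shows that almost surely $L\zeta=0$ in every gap, in the sense of distributions.

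For $n\ge1$, the process $\zeta$ is then a classical solution in each gap, with $n-1$ continuous derivatives across the ends. For $n=0$, its continuous primitive is constant on each gap. In both cases $G\zeta=\zeta$, that is,
\begin{equation}
\bar\eta=\eta_0+\Pi M\bar\eta .
\label{eq:fix}
\end{equation}

\emph{(iv) Convergence.} Put $d_j=\bar\eta-\eta_j$. By Eq.~\eqref{eq:fix}, $d_0=\Pi M\bar\eta\in\Pi\cE$. If $d_j\in\Pi\cE$, then $M\eta_j=M\bar\eta-Md_j\in\cE$. So $\eta_{j+1}$ is well defined, and
\[
d_{j+1}=Td_j,\qquad T=\Pi(1-\lambda+\lambda M)\Pi .
\]
The multiplier $1-\lambda+\lambda m=\lambda(m-\inf m)$ lies in $[0,q]$ and is strictly less than $1$ at every frequency. By step (i), $T$ is self-adjoint, satisfies $0\le T\le q\le1$, and does not have the eigenvalue $1$. The spectral theorem gives $\|d_j\|_p\to0$ and $\|d_j\|_p\le q^j\|M\bar\eta\|_p$. Note also that $\lr{d_j^2}\le\|d_j\|_p^2/\min p$.

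Each $\eta_j$ is an observable. Indeed, $\Pi$ uses only the spike times, and $M$ preserves the shift-invariant closed subspace of $\cO$-measurable variables. The limit $\bar\eta$ is therefore an observable too. Since $\eta-\bar\eta$ has conditional mean zero, $\bar\eta=\hat\eta$. Its spectrum is then at most $S$, so $\|M\bar\eta\|_p^2\le I$. This proves (a).

\emph{(v) The response.} Conditioning on $\cO$ in Eq.~\eqref{eq:fn} gives $\chi_zS=S_{z\hat\eta}=S_{zu}+S_{zw}$. Inserting Eq.~\eqref{eq:balance} yields Eq.~\eqref{eq:frr}. If a centered observable $y$ has the same property as $\hat\eta$, the choice $z=y-\hat\eta$ gives $S_{zz}=0$, so $y=\hat\eta$. This proves (b).

Finally, $W(s)=\hat\eta(C^{-1}s)+W(Ps)$. The first term is $\cO$-measurable. Given $\cO$, the second is centered Gaussian with variance $\|Ps\|^2$. Conditioning in Eq.~\eqref{eq:cm} and using $\|s\|^2-\|Ps\|^2=\|s-Ps\|^2$ proves (c).
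\end{proof}

\subsection{Closed form for Ornstein-Uhlenbeck noise}

Let $S=2\sigma^2\nu/(\nu^2+\om^2)$, where $1/\nu$ is the correlation time. Then $m=0$ and $\hat\eta=G\eta$. The noise values at the two ends of a gap follow from the slopes of the voltage at threshold and at reset:
\begin{equation}
\eta(t_i)=\dot v(t_i^-)-f(v_T)+a(t_i^-),\qquad
\eta(t_i+\tau)=\dot v\big((t_i+\tau)^+\big)-f(v_R)+a(t_i+\tau).
\label{eq:marks}
\end{equation}
We use them as weights of two spike trains,
\[
x_T(t)=\sum_i\eta(t_i)\,\delta(t-t_i),\qquad x_R(t)=\sum_i\eta(t_i+\tau)\,\delta(t-t_i-\tau).
\]
In a gap, $w$ solves $\ddot w=\nu^2w$. Hence $w(t_i+\theta)=\eta(t_i)\beta(\theta)+\eta(t_i+\tau)\beta(\tau-\theta)$, where $\beta(\theta)=\sinh[\nu(\tau-\theta)]/\sinh\nu\tau$ on $(0,\tau)$ and $\beta=0$ elsewhere. Thus $\tilde w=\tilde\beta\tilde x_T+\tilde\beta^*\tilde x_R$, and two integrations by parts give
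\begin{equation}
\tilde\beta(\om)=\frac1{\nu^2+\om^2}\Big[i\om+\nu\,\frac{\cosh\nu\tau-e^{i\om\tau}}{\sinh\nu\tau}\Big].
\label{eq:beta}
\end{equation}
The FRR becomes
\begin{equation}
\chi_z=\frac{\nu^2+\om^2}{2\sigma^2\nu}\Big[\Gamma^*S_{zx}+i\om S_{zv}-S_{zF}+\tilde\beta^*S_{zx_T}+\tilde\beta S_{zx_R}\Big].
\label{eq:ou}
\end{equation}
The last two terms can matter however short the refractory period is.

\begin{proposition}
For OU noise, $f(v_T)<0$, and any $\tau>0$, the measure $S_{xw}$ has infinite total variation. Hence the error $S_{xw}/S$ made in $\chi_x$ by omitting $w$ is not $O(|\om|^\alpha)$ at high frequencies for any $\alpha<1$.
\end{proposition}

\begin{proof}
The voltage reaches the threshold from below and $a\ge0$, so Eq.~\eqref{eq:marks} gives $\eta(t_i)\ge|f(v_T)|$. Up to a constant, the cross-correlation function of $x$ and $w$ is $\lr{\sum_{t_i\in[0,1)}w(t_i+\theta)}$. Each summand tends to $\eta(t_i)$ as $\theta\downarrow0$ and to $0$ as $\theta\uparrow0$. For $|\theta|<\tau$ the sum is bounded in modulus by the integrable variable $(1+1/\tau)\max_{[-2\tau,1+2\tau]}|\eta|$. The correlation function therefore jumps at $\theta=0$ by at least $r_0|f(v_T)|>0$. The Fourier transform of a finite measure, however, is continuous.
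\end{proof}

\subsection{Response-response relation for membrane voltage, drift, and spike train}

Split the spectrum as $S=S_\infty+S_c$. The white part is $S_\infty=1/p$ for $n=0$ and $S_\infty=0$ for $n\ge1$. In both cases Eq.~\eqref{eq:noise} implies $\int S_c^2/S\,\dd\om<\infty$.

\begin{theorem}\label{thm:rrr}
Under the assumptions of Theorem~\ref{thm:frr},
\begin{equation}
-i\om\chi_v-\chi_F+\Gamma\chi_x=1-r_0\tau-\Lambda(\om),\qquad
\Lambda(\om)=\frac1\pi\int\dd\om'\,S_c(\om')\,\tilde B(\om+\om')\,\chi_x^{(2)}(\om,\om').
\label{eq:rrr}
\end{equation}
The integral converges absolutely for almost every $\om$. For the LIF model without adaptation,
\begin{equation}
\chi_v=\frac{1-r_0\tau-\Gamma_L\chi_x-\Lambda}{1-i\om}.
\label{eq:rrrlif}
\end{equation}
\end{theorem}

\begin{proof}
By Eq.~\eqref{eq:balance}, the left side of Eq.~\eqref{eq:rrr} is $\chi_u$. By Lemma~\ref{lem:cm} and $u=\eta-b\eta$, the linear response of $u(\phi)$ is
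\begin{equation}
\lr{u(\phi)W(s)}=\int\phi s\,\dd t-\lr{(b\eta)(\phi)W(s)}.
\label{eq:ru}
\end{equation}
Define $c_t\in\cH$ by $\tilde c_t(\om)=e^{i\om t}S_c(\om)$. Then $C\phi=S_\infty\phi+\int\phi(t)c_t\,\dd t$, so $\eta$ is the sum of the distribution $S_\infty W$ and the ordinary process $W(c_t)$. Lemma~\ref{lem:hidden}(c) gives
\[
(b\eta)(\phi)=S_\infty W(b\phi)+\int\phi(t)\,b(t)\,W(c_t)\,\dd t ,
\]
where the first term is absent for $n\ge1$.

For $n=0$ we use $W(s)=\hat\eta(C^{-1}s)+W(Ps)$ and Lemma~\ref{lem:hidden} to get
\[
\lr{W(b\phi)W(s)}=\lr{(b\phi,Ps)}=\lr{(b\phi,s)}=r_0\tau\,(\phi,s).
\]
In the second term we add and subtract $(c_t,s)$ from $W(c_t)W(s)$. The contributions proportional to $\lr b=r_0\tau$ sum to $r_0\tau(C\phi,s)=r_0\tau\int\phi s$. Therefore
\[
\lr{(b\eta)(\phi)W(s)}=r_0\tau\int\phi s\,\dd t+\int\phi(t)\,\lr{b(t)[W(s)W(c_t)-(s,c_t)]}\,\dd t .
\]
Since $b=B*x$, we have $\chi_b^{(2)}(\om,\om')=\tilde B(\om+\om')\chi_x^{(2)}(\om,\om')$. By Eq.~\eqref{eq:fn2}, the last average equals $\int\frac{\dd\om}{2\pi}\Lambda(\om)\tilde s(\om)e^{-i\om t}$. The integrals converge absolutely by the Cauchy-Schwarz inequality, because $\chi_b^{(2)}$ is square integrable with weight $S(\om)S(\om')$. Substitution in Eq.~\eqref{eq:ru} gives $\chi_u=1-r_0\tau-\Lambda$. Equation~\eqref{eq:rrrlif} follows from Eq.~\eqref{eq:lif}.
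\end{proof}

For the non-adapting LIF model, the linear voltage response is thus still determined by spike statistics. With colored noise and refractoriness together, the formula involves the rate response to second order.

\subsection{Power spectrum of the membrane voltage and signal-to-noise bound}

We now take $m=0$. Apply $\Pi$ on a single gap $(0,\tau)$ to $e_\om(\theta)=e^{-i\om\theta}$, and define an effective refractory period by
\begin{equation}
\te(\om)=\int_0^\tau\dd\theta\,e^{i\om\theta}\,(\Pi e_\om)(\theta).
\end{equation}
It depends only on $\tau$ and on the noise spectrum. For white noise $\te=\tau$. For OU noise $\te=\tau-2\operatorname{Re}\tilde\beta$, so by Eq.~\eqref{eq:beta}
\begin{equation}
\te(\om)=\tau-\frac{2\nu\,(\cosh\nu\tau-\cos\om\tau)}{(\nu^2+\om^2)\sinh\nu\tau}.
\label{eq:teou}
\end{equation}

\begin{theorem}\label{thm:spec}
Under the assumptions of Theorem~\ref{thm:frr} with $m=0$,
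\begin{equation}
S_{\hat\eta\hat\eta}=S\,(1-r_0\te).
\label{eq:shat}
\end{equation}
Every observable $z$ satisfies, for almost all $\om$,
\begin{equation}
|\chi_z|^2\le\frac{1-r_0\te}{S}\,S_{zz},
\label{eq:snr}
\end{equation}
with equality for $z=\hat\eta$. For the LIF model without adaptation, define the observable $y$ by $\tilde y=\Gamma_L\tilde x+\tilde w$. Then
\begin{equation}
S_{vv}=\frac{S_{yy}+S\,[1-r_0\te-2\operatorname{Re}\chi_y]}{1+\om^2}.
\label{eq:spec}
\end{equation}
\end{theorem}

\begin{proof}
For $m=0$ the norm $\|h\|^2=\int[\kappa(\partial_t)h]^2\dd t$ is local. The integration by parts in step (i) above shows that $P=\Pi$ on $\cH$. Let $K$ be the inverse of $L$ on a gap with zero boundary data. Since $LC\phi=\phi$, we have $PC\phi=K\phi$ on each gap. Lemma~\ref{lem:hidden} and Parseval's identity give
\begin{align*}
\lr{(\eta-\hat\eta)(\phi)^2}=\lr{(C\phi,PC\phi)}
&=r_0\int\dd t\int_0^\tau\dd\theta\,\phi(t+\theta)\,[K\phi(t+\cdot)](\theta)\\
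&=r_0\int\frac{\dd\om}{2\pi}\,|\tilde\phi|^2\int_0^\tau\dd\theta\,e_\om^*\,Ke_\om .
\end{align*}
Because $Le_\om=p(\om)e_\om$, we have $Ke_\om=S(\om)\Pi e_\om$. The spectrum of $\eta-\hat\eta$ is thus $r_0S\te$. This process is uncorrelated with $\hat\eta$, which proves Eq.~\eqref{eq:shat}.

The bound \eqref{eq:snr} and its equality case follow from $\chi_zS=S_{z\hat\eta}$ and $|S_{z\hat\eta}|^2\le S_{zz}S_{\hat\eta\hat\eta}$. For the LIF model, Eq.~\eqref{eq:lif} gives $(1-i\om)\tilde v=\tilde{\hat\eta}-\tilde y$. Taking power spectra and using $S_{y\hat\eta}=\chi_yS$ proves Eq.~\eqref{eq:spec}.
\end{proof}

For white noise, Eq.~\eqref{eq:snr} has the form of Dechant's finite-frequency inequality \cite{Dec25}, whose Cauchy-Schwarz argument we have followed. For OU noise it shows how little a short refractory period can cost. At fixed $\om$, Eq.~\eqref{eq:teou} gives $\te=(\nu^2+\om^2)\tau^3/12+O(\tau^5)$. The optimal signal-to-noise ratio of the trace therefore falls below $1/S$ by a fraction of order $r_0\tau^3$, compared with $r_0\tau$ for white noise.

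\section{Summary and conclusions}\label{sec:summary}

We have extended the relations of Ref.~\cite{KL25} to neurons with a refractory period and a spike shape, for Gaussian noise of the class \eqref{eq:noise}. Table~\ref{tab} lists the results. Noise color adds one term to the FRR, the cross-spectrum with the interpolated noise. No other observable can replace this interpolation if the relation is to hold for all observables, apart from an additive constant. The same interpolation gives the response to stimuli of any amplitude, Eq.~\eqref{eq:all}.

\begin{table}[h]
\begin{tabular}{|l|c|c|c|}
\hline
model with refractory period and spike shape & voltage FRR & RRR & voltage spectrum\\
\hline
non-adapting LIF, white noise & \eqref{eq:wfrr} & \eqref{eq:wrrr} & \eqref{eq:wspec}\\
non-adapting LIF, OU noise & \eqref{eq:ou} & \eqref{eq:rrrlif} & \eqref{eq:spec}\\
general IF with adaptation, noise \eqref{eq:noise} & \eqref{eq:frr} & \eqref{eq:rrr} & --\\
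\hline
\end{tabular}
\caption{Relations proved in this paper.}\label{tab}
\end{table}

As in the non-refractory case, using the FRR requires the model parameters and the noise spectrum. For OU noise, the only additional measurements are the voltage slopes at threshold and at reset. For colored noise, our formulas relate statistics to one another and do not evaluate $S_{xx}$ or $\chi_x$ in terms of the parameters.

Spectra with zeros, spectra whose tail is not an even power law, and non-Gaussian noise are not covered. Lemma~\ref{lem:hidden} relies mainly on the insensitivity of the neuron during the gaps, so it may also be useful for networks with correlated inputs. There the traces of active neurons would carry information about the noise of a refractory one.

\appendix
\section{Existence of a stationary state and moment bounds}

\emph{Moments.} Let $Y(t)=\int_{-\infty}^te^{-\gamma(t-t')}\eta(t')\,\dd t'$. This is a stationary Gaussian process with continuous paths. Since $\eta=\dot Y+\gamma Y$, the pasts of $Y$ and $\eta$ determine each other. The process $Y$ is nondegenerate and has a spectral density, so it is ergodic and almost surely unbounded above as $t\to\infty$. The variable $Y^*(t)=\sup_{\theta\ge0}e^{-\gamma\theta}|Y(t-\theta)|$ has moments of all orders, as is seen by summing over unit intervals.

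Extend $f$ by a constant above $v_T$, which preserves Eq.~\eqref{eq:conf}. Refractoriness gives $0\le a\le a_{\max}=\Delta_a/(1-e^{-\tau/\tau_a})$. During an active interval, $V=v-Y$ obeys
\begin{equation}
\dot V=f(V+Y)+\gamma Y-a\ge\mu_0-a_{\max}-\gamma V .
\label{eq:V}
\end{equation}
If $\rho$ is the time of the last reset and $c_0=|v_R|+|\mu_0-a_{\max}|/\gamma$, it follows that
\begin{equation}
v_T\ge v(t)\ge Y(t)-e^{-\gamma(t-\rho)}Y(\rho)-c_0 .
\label{eq:low}
\end{equation}
This excludes blow-up and gives $|v(t)|\le\mathrm{const}+2Y^*(t)$. Hence $v$ and $F$ have moments of all orders.

\emph{A stationary limit.} Start a neuron with a first spike at a time that is uniform in $[-N,0]$ and independent of the noise. Let $\mathbb P_N$ be the law of $(Y,x)$. We use local uniform convergence for $Y$ and vague convergence for $x$. Spike trains with spacings of at least $\tau$ form a compact set, and the law of $Y$ is fixed. A subsequence of $\mathbb P_N$ therefore converges weakly to a law $\mathbb P$. A time shift by $t$ changes $\mathbb P_N$ by at most $2|t|/N$ in total variation, so $\mathbb P$ is stationary.

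Suppose that the first spike precedes $t$ and that there is no spike in $[t,t+\ell]$. Then Eq.~\eqref{eq:low} gives $Y\le v_T+c_0+Y^*(t+\tau)$ throughout $[t+\tau,t+\ell]$. The probability of this inequality does not depend on $t$ or $N$ and tends to zero as $\ell\to\infty$. Having no spike in a compact interval is an open condition, so the bound carries over to $\mathbb P$. Under $\mathbb P$, spikes thus occur at arbitrarily early and late times.

\emph{Causality.} Let $\Phi$ be a bounded continuous function of the spike train before $t$, and let $\Psi$ be a bounded measurable function of $Y$. Under every $\mathbb P_N$, the variable $\Phi\,[\Psi-\lr{\Psi|Y(t'),\,t'\le t}]$ has mean zero. The second factor can be approximated in $L^1$ by bounded continuous functions of $Y$. This approximation is uniform in $N$ because the law of $Y$ is fixed, so the identity also holds under $\mathbb P$. Define $v$ by the spike shape in the gaps and by solving the differential equation in \eqref{eq:V} from each reset to the next spike of $x$. The resulting trace is causal.

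\emph{The threshold rule.} By Skorokhod's representation we may assume that $(Y,x)$ converges almost surely along the subsequence. Spike times and the values of $a$ at the resets then converge. Continuous dependence in Eq.~\eqref{eq:V} shows that the limit has $v\le v_T$ on each active interval and $v=v_T$ at its end. It remains to exclude an earlier contact with the threshold.

Such a contact would give rational times $t'<t''$ with the following property: the neuron is active at $t'$, $v(t')<v_T$, and the solution continued from $t'$ without spiking has maximum exactly $v_T$ on $[t',t'']$. Choose $h\in\cD$ that vanishes before $t'$ and is positive on $(t',t'']$, and replace $\eta$ by $\eta+\ep h$. The continued solution is strictly increasing in $\ep$ at every time in $(t',t'']$. For each realization, the property therefore holds for at most one $\ep$. By Fubini's theorem it has probability zero for almost every $\ep$.

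Let $\Xi$ be the trace before $t'$. As in Lemma~\ref{lem:cm}, causality and the Cameron-Martin theorem show that the laws of $(\Xi,\eta+\ep h)$ have the same null sets for all $\ep$. The probability is thus also zero for $\ep=0$. Hence $\mathbb P$ defines a stationary state. We neither need nor claim its uniqueness.

\end{document}
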